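# The Arbitrarily Slow Convergence of Deep Learning Alternating Minimization on a Single ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep learning alternating minimization (DLAM) algorithm relaxes every activation constraint by a tolerance and updates one block of variables at a time. Its squared step lengths are summable, so the smallest of the first $k$ is $o(1/k)$. On a semialgebraic problem one expects the Kurdyka–Łojasiewicz (KL) property to give a better rate. We show that it does not. For every choice of hyperparameters we construct one problem, with one hidden ReLU layer, two samples, square loss, and convex polyhedral regularizers that fix and tie weights. On this problem, every nonincreasing summable sequence is eventually dominated by the squared steps of some bounded run. Only the starting point depends on the sequence. Thus $o(1/k)$ is optimal for the smallest step, while the last step and the objective value admit no rate at all. The same problem has a relatively open set of feasible starting points whose runs are bounded and do not converge.

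## 1 Introduction

Alternating minimization is an alternative to gradient methods for training neural networks. It introduces auxiliary variables for each layer and solves a sequence of simple subproblems. To make these subproblems convex, Wang, Yu, Chen and Zhao [14] replace the activation constraint $a=h(z)$ by $|a-h(z)|\le\varepsilon$. Let $X^k$ be the iterates of their DLAM algorithm, and put $d_k=\|X^{k+1}-X^k\|^2$. Their descent inequality gives $\sum_k d_k<\infty$ whenever the objective is bounded below. Their main theorem further asserts that $d_k=o(1/k)$, that limit points are stationary, and that the iterates converge if the objective is a KL function. A revised version states the rate for the smallest step so far.

Two questions arise. **1. Can the rate be improved on a fixed semialgebraic problem?** When each constraint involves only one block, bounded runs of the analogous method have finite length [6], which gives $\min_{i\le k}d_i=o(1/k^2)$. **2. What holds for the last iterate?** Summability alone gives no rate for $d_k$ or for the objective value.

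We answer both questions with one example, built from the tolerance constraint. When this constraint is active, a variable that is pushed against it copies the motion of the other variable. The other variable is updated separately and feels no force in return. This one-way coupling lets a descent method run dynamics that are not of gradient type. Our contributions are as follows.

- We show that DLAM, on a suitable ReLU network with polyhedral regularizers, simulates any quadratic recursion $p\mapsto p+Q(p)$ near the origin, up to cubic errors and within a fixed energy budget.
- We determine the exact worst case on one such network. A nonincreasing sequence is an eventual lower bound for $d_k$ on some run if and only if it is summable.
- We deduce that the $o(1/k)$ bound for the smallest step is optimal on this network, and that the last step and the objective value converge arbitrarily slowly.
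- We show that these runs accumulate on an ellipse of nonstationary points. The network satisfies all assumptions of [14], so the three assertions above fail as stated.

Section 2 reviews related work. Section 3 presents the algorithm and the network. Section 4 contains the main results, Section 5 gives explicit rates, and Section 6 concludes. The supporting properties are proved in the appendix.

## 2 Related Work

The relevant literature falls into three groups.

**Alternating minimization methods for deep learning:** Carreira-Perpiñán and Wang [8] and Taylor et al. [11] trained networks with auxiliary variables. Zeng et al. [18] proved convergence of block coordinate descent for penalty formulations by the KL property. The tolerance formulation of [14] was later combined with momentum [13, 17]. We do not analyze those variants.

**Rates and counterexamples for descent methods:** The KL analysis gives finite length and polynomial rates on semialgebraic problems [2, 6]; see [4] for recent refinements. Xu and Yin [16] allow constraints that couple blocks and show that limit points are Nash points. Warga [15] showed that nonsmooth coupling can stall coordinate descent, and Powell [10] gave cycling examples. Absil et al. [1] and Bolte and Pauwels [5] obtained nonconvergent descent trajectories from specially constructed smooth functions outside the semialgebraic class. Near our runs, the objective is one quartic polynomial on a polyhedron, and the slow rate is encoded entirely in the starting point.

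**Embedding dynamical systems:** We borrow three ideas. Torres de Lizaur [12, Proposition 2.1] turns trigonometric vector fields into quadratic ones by using Fourier modes as coordinates. Switching between two updates with a periodic clock goes back to Branicky [7] and was recently used by Korda [9]. Prescribing itineraries for strong shears is the anti-integrable idea of Aubry and Abramovici [3]. We prove the versions we need. The new ingredients are the simulation inside DLAM and the use of one torus angle as the logarithm of the step length.

Table 1: Notation

| Notation | Description |
|---|---|
| $W_l,b_l,z_l$ | Weights, intercept and linear output of layer $l$ |
| $x,a,y$ | Inputs, hidden activations and labels, one column per sample |
| $\rho,\varepsilon$ | Penalty parameter and tolerance |
| $\nu,\mu$ | Initial backtracking parameters for $W_l$ and $a$ |
| $F_k,F_\infty$ | $F(X^k)$ and its limit along the run |
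| $\bar Z,Z^\circ$ | Parts of a two-column matrix $Z=[\bar Z+Z^\circ,\ \bar Z-Z^\circ]$ |
| $\asymp$ | Equality up to positive constant factors |

Norms are Euclidean or Frobenius unless marked otherwise.

## 3 The DLAM Algorithm and the Hard Instance

Sections 3.1 and 3.2 recall the problem and the algorithm of [14] for two layers. Section 3.3 constructs the instance.

### 3.1 Problem Formulation

**Problem 1.** With $h(z)=\max(z,0)$ entrywise, minimize over $X=(W_1,b_1,z_1,a,W_2,b_2,z_2)$ the function
$$F(X)=\tfrac12\|z_2-y\|^2+\Omega_1(W_1)+\Omega_2(W_2)+\phi_1+\phi_2+\mathbb I\big(|a-h(z_1)|\le\varepsilon\big),$$
where
$$\phi_1=\tfrac\rho2\|z_1-W_1x-b_1\mathbf 1^T\|^2,\qquad \phi_2=\tfrac\rho2\|z_2-W_2a-b_2\mathbf 1^T\|^2 .$$
The indicator $\mathbb I$ is $0$ if its condition holds entrywise and $+\infty$ otherwise. A point is feasible if it lies in $\operatorname{dom}F$.

### 3.2 The DLAM Algorithm

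A run starts at a feasible point. Each iteration updates the seven blocks in the order in which they appear in $X$.

**1. Update $W_l$.** Minimize $\Omega_l$ plus the linearization of $\phi_l$ plus $\frac\theta2\|W_l-W_l^k\|^2$. Start with $\theta=\nu$, and increase $\theta$ while the quadratic model is strictly below $\phi_l$ at the new point.

**2. Update $b_l$.** Minimize $\phi_l$ exactly.

**3. Update $z_l$.** Minimize $F$ exactly.

**4. Update $a$.** Take a gradient step on $\phi_2$ with step size $1/\tau$ and clip it to $[h(z_1)-\varepsilon,h(z_1)+\varepsilon]$. Start with $\tau=\mu$ and backtrack in the same way.

The last update is subproblem (6) of [14]. Algorithm 3 there writes it as a feasible gradient step with an entrywise parameter $\tau$. Our slow runs fit that description too, because every activation moves strictly in its descent direction.

### 3.3 The Network

Let $Q=(Q_1,\dots,Q_n)$ consist of quadratic forms on $\mathbb R^n$, with $n\ge2$. We define an instance $\mathcal N(Q)$ of Problem 1. Choose symmetric positive definite matrices $A_0,\dots,A_n$ with $p^T(A_j-A_0)p=Q_j(p)$. Set $\chi=\sqrt{\nu/(2\rho)}$ and $x=[\chi,-\chi]$.

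**First layer.** The hidden units are $(i,1),(i,2),(i,3)$ for $0\le i\le n$. For $v\in[-1,1]^{n+1}$, let $W_1(v)$ assign to these three units the weights
$$\chi^{-1}\,(v_i+1+\varepsilon,\ \ v_i-\varepsilon,\ \ v_i+\chi-\varepsilon).$$
Put $\Omega_1(W_1(v))=2\rho\sum_i(1-v_i)$, and $\Omega_1=+\infty$ at all other matrices.

**Second layer.** For a hidden vector $\alpha$, write $q_j=\alpha_{j2}-\alpha_{02}$ for $1\le j\le n$. For $\omega\in[-1,1]^n$ and $\xi\in[-1,1]^2$, define a matrix $H=H(\omega,\xi)$ and a vector $Y$ as follows.

| Output | Entry of $H\alpha$ | Entry of $Y$ |
|---|---|---|
| $\mathrm A_{ij}$, $0\le i\le n$, $1\le j\le n$ | $\omega_j(\alpha_{i1}-\alpha_{i2})-(A_iq)_j$ | $0$ |
| $\mathrm B_j$, $1\le j\le n$ | $\omega_j(\alpha_{03}-\alpha_{02})-\chi q_j$ | $0$ |
| $\mathrm C_j$, $j=1,2$ | $\xi_jq_j$ | $\beta$ |
| $\mathrm D$ | $\sum_i(\alpha_{i2}+\alpha_{i3})$ | $(n+1)\chi+\beta+2$ |

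Choose $s>0$ with $\rho s^2\|H\|_{\rm op}^2\le\mu$ for all such $(\omega,\xi)$, and set
$$\kappa=\frac{\rho s^2}{\mu(1+\rho)},\qquad \beta=2\chi^2(1+\rho)\kappa,\qquad y=[sY,-sY].$$
Let $\Omega_2$ be the indicator of the polytope of matrices $sH(\omega,\xi)$.

Informally, the outputs A move the units $(i,1)$ at quadratic speeds. The first layer and the output D make the other units copy this motion. The outputs B keep $\omega$ near $q$, and the outputs C turn the state into a velocity for $\xi$.

**The choice of $Q$.** Let $g(t)=\pi\max(\sin2\pi t,0)$, so that $\int_0^{1/2}g=1$. On $\mathbb R^4$ define the $\mathbb Z^4$-periodic Lipschitz functions
$$U_1(\vartheta)=4g(\vartheta_3+\tfrac12)\sin2\pi\vartheta_2+14\sin^2\pi\vartheta_4,\qquad U_2(\vartheta)=4g(\vartheta_3)\sin2\pi\vartheta_1 .$$
Choose real trigonometric polynomials $V_1,V_2$ uniformly within $1/200$ of $U_1,U_2$. Write
$$V=(V_1,V_2,1,0)=\sum_{f\in\Lambda}\hat V_f\exp(2\pi\mathrm i f\cdot\vartheta),$$
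where $\Lambda\subset\mathbb Z^4$ is finite and contains $0$ and $f_*=(0,0,1,0)$.

Identify $p\in\mathbb R^n$, $n=2|\Lambda|-1$, with a tuple $(\psi_f)_{f\in\Lambda}$. Here $\psi_0$ is real, the other entries are complex, and $\psi_{f_*}=p_1+\mathrm ip_2$. Define
$$c_f(\vartheta)=2\pi\mathrm i f\cdot\vartheta-\vartheta_1\ln2,\qquad G(p)=\operatorname{Re}\sum_f\hat V_f\psi_f,\qquad Q(p)_f=\psi_f\,c_f(G(p)).$$
We write $\mathcal N$ for $\mathcal N(Q)$ with this $Q$. Its layer sizes are absolute constants. Its data and regularizers depend only on $\rho,\varepsilon,\nu,\mu$.

## 4 Convergence Analysis

Section 4.1 checks the assumptions of [14] and defines the points visited by our runs. Section 4.2 states three properties and derives the theorems. Throughout, $\rho,\varepsilon,\nu,\mu>0$ are arbitrary and fixed.

### 4.1 Assumptions

Every $\mathcal N(Q)$ satisfies the three assumptions of [14].

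**Assumption 1 (Multi-coercivity).** *$F$ is coercive in each block when the others are fixed.* The weights and activations are then confined to bounded sets, and $\phi_l$ is coercive in each of $b_l$ and $z_l$.

**Assumption 2 (Convexity).** *The loss and the regularizers are proper, closed and convex.* Here they are quadratic and polyhedral, respectively.

**Assumption 3 (Quasilinearity).** *The activation is quasiconvex and quasiconcave.* ReLU is monotone.

In addition, $F$ is nonnegative, proper, lower semicontinuous and semialgebraic. Hence it is a KL function [6].

At a feasible point with weights $W_1(v)$ and $sH(\omega,\xi)$, put
$$\alpha=a^\circ,\qquad u_i=\alpha_{i1},\qquad w_i=(z_1^\circ)_{i1}-\varepsilon,\qquad E=W_2a+b_2\mathbf 1^T-z_2 .$$
Its *state* is $p=\kappa(u_j-u_0)_{j=1}^n$, and we write $P=\|p\|$. Its *size* is $S=\|u\|+\|\bar a-B\mathbf 1\|$, where $B=\chi+2\varepsilon+1$. Note that $P=O(S)$.

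**Definition 1 (Locked point).** Given constants $C_0,C_1$, a feasible point is *locked* if:

- **(L1)** On the units $(i,2)$ and $(i,3)$, $z_1=W_1x+b_1\mathbf 1^T$ and $a=z_1+[\varepsilon,-\varepsilon]$. Also $(1+\rho)z_2^\circ=\rho W_2\alpha+sY$.
- **(L2)** $0<u_i-w_i<C_0P^2$ and $0<w_i-v_i<6C_0P^2$ for all $i$, and $\|\omega-q\|<C_1P^2$.
- **(L3)** $\|\bar z_2\|<P^3$, $\|\bar E\|<P^3$ and $\|b_1-\bar z_1\|<P$.

### 4.2 Key Convergence Results

**Property 1 (Simulation).** *For every $Q$ there are $C_0,C_1,\delta_0>0$ such that the following hold on $\mathcal N(Q)$.*

*(a) Every sufficiently small $p\ne0$ is the state of a locked point $X(p)$, continuous in $p$, with size $O(\|p\|)$ and $\xi=0$.*

*(b) Let $X^0$ be locked with size at most $\delta_0$. Suppose that $\sum_{k\le K}P_k^2\le\delta_0$ and that $\|\xi^k\|\le1/2$ for $k\le K$. Then, for $k\le K$,*
$$p^{k+1}=p^k+Q(p^k)+O(P_k^3),\qquad \xi^{k+1}=\xi^k+(p_1^k,p_2^k)+O(P_k^2),\tag{1}$$
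$$2s^2\|\xi^{k+1}-\xi^k\|^2\le d_k=O(P_k^2).\tag{2}$$
*The constants depend only on the instance. The iteration is continuous on a neighborhood of $X^k$ in $\operatorname{dom}F$ and maps it to locked points.*

*(c) If the hypotheses of (b) hold for all $K$, then $X^k-T(\xi^k)\to0$ for some injective affine map $T$, and $0\notin\partial F(X^*)$ at every limit point $X^*$.*

Here $\partial F$ is the limiting subdifferential. Property 1 is proved in Appendix B. For our choice of $Q$, recursion (1) is a perturbed Euler scheme for $V$ whose step size is set by $\vartheta_1$.

**Property 2 (Flow Tracking).** *There is $\delta\in(0,1)$ such that the following holds on $\mathcal N$. Given a run, $\sigma>0$, and $\vartheta^0\in\mathbb R^4$ with $\vartheta_3^0=0$, define*
$$\vartheta^{k+1}=\vartheta^k+G(p^k),\qquad t_k=\vartheta_3^k,\qquad r_k=\sigma2^{-\vartheta_1^k},\qquad \Gamma_f^k=\frac{\psi_f^k}{\sigma\exp c_f(\vartheta^k)} .$$
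*Let $X^0$ be locked, and let its size, $\|\xi^0\|$ and all $|\Gamma_f^0-1|$ be at most $\delta$. If*
$$\sum_{k\le K}r_k^2\le\delta,\tag{3}$$
*then Property 1(b) applies, and for $k\le K$,*
$$d_k\asymp r_k^2,\qquad r_k/2\le t_{k+1}-t_k\le2r_k.\tag{4}$$
*The piecewise linear path with $\vartheta(t_k)=\vartheta^k$ has constant $\vartheta_4$ and satisfies*
$$|\vartheta_m'(t)-U_m(\vartheta(t))|\le1/100\qquad(m=1,2)\tag{5}$$
*for almost every $t\in[0,t_{K+1}]$. If (3) holds for all $K$ and $t_k\to\infty$, then the run is bounded and its limit set is an ellipse of nonstationary points.*

Property 2 is proved in Appendix C. The next property, proved in Appendix D, lets the starting point prescribe the step length for all time.

**Property 3 (Free Itineraries).** *There is $c_1>0$ such that the following holds on $\mathcal N$. Let $\ell_0=0,\ell_1,\ell_2,\dots$ be nonnegative integers with $|\ell_{j+1}-\ell_j|\le1$. Let $\sigma>0$ satisfy $\sigma\sum_j2^{-\ell_j}\le c_1$. Then some run satisfies the hypotheses of Property 2 for all $K$, has $t_k\to\infty$, and splits into consecutive stages $j=0,1,\dots$ such that:*

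- *stage $j$ has $\asymp2^{\ell_j}/\sigma$ iterations, and at least $2^{\ell_j}$;*
- *$d_k\asymp\sigma^24^{-\ell_j}$ throughout stage $j$.*

We call $\ell_j$ the *level* of stage $j$.

**Theorem 1 (Exact worst case).** *Let $(e_k)_{k\ge1}$ be positive and nonincreasing. Some bounded DLAM run on $\mathcal N$ satisfies $d_k\ge e_k$ for all large $k$ if and only if $\sum_ke_k<\infty$. If $(e_k)$ is summable and $k^2e_k$ is nondecreasing, then some bounded run satisfies $d_k\asymp e_k$.*

*Proof.* Summability is necessary by Lemma 1 in Appendix A. Conversely, suppose that $\sum e_k<\infty$, and put
$$K_\ell=\#\{k:e_k\ge e_14^{-\ell}\},\qquad M_\ell=1+\lceil2^{-\ell}K_\ell\rceil .$$
Exchanging the order of summation gives $\sum_\ell4^{-\ell}K_\ell\le\frac43\sum_ke_k/e_1$. Hence $\sum_\ell M_\ell2^{-\ell}<\infty$.

Apply Property 3 to the itinerary that visits the levels $\ell=0,1,\dots$ in order, $M_\ell$ times each. Level $\ell$ lasts at least $M_\ell2^\ell>K_\ell$ iterations. Every iteration $k$ at level $\ell+1$ therefore has $k>K_\ell$, and so $e_k<e_14^{-\ell}$. Thus, for some $c>0$,
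$$d_k\ge c\,e_k\qquad(k\ge1).\tag{6}$$

To remove $c$, choose $\gamma_i>0$ with $\sum_k\min(e_k,\gamma_i)\le2^{-i}$, which is possible by dominated convergence. The sequence $\tilde e_k=\sum_{i\ge1}\min(e_k,\gamma_i)$ is nonincreasing and summable, and $\tilde e_k/e_k\to\infty$. Applying (6) to $\tilde e$ gives a run with $d_k/e_k\to\infty$.

Finally, suppose that $k^2e_k$ is nondecreasing, and take the run built for $e$ itself. Since $e_{2k}\ge e_k/4$, we have $K_{\ell+1}\ge2K_\ell$ and $K_\ell\ge2^\ell$. Hence $M_\ell2^\ell\le3K_\ell$, and every iteration at level $\ell$ has $k\le CK_\ell$ for a fixed integer $C$. It follows that $e_k\ge C^{-2}e_{K_\ell}\ge C^{-2}e_14^{-\ell}$, so $d_k=O(e_k)$. □

By Lemma 1, the quantities $F_k-F_\infty$, $k\min_{i\le k}d_i$ and $d_k$ tend to zero on every run. None of them does so at a rate that is valid for all starting points.

**Theorem 2 (No further rate).** *For every positive sequence $\lambda_k\to0$, some bounded DLAM run on $\mathcal N$ satisfies all of the following:*

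1. *$F_k-F_\infty\ge\lambda_k$ for all large $k$;*
2. *$\min_{i\le k}d_i\ge\lambda_k/k$ for infinitely many $k$;*
3. *$d_k\ge\lambda_k$ for infinitely many $k$.*

*Proof.* Choose $1\le k_1<k_2<\cdots$ with $\lambda_k\le2^{-i}$ for $k\ge k_i$. Let
$$e_k=\sum_{i\ge1:\ k\le2k_{i+1}}\frac{2^{-i}}{k_{i+1}} .$$
This sequence is positive, nonincreasing and summable. For $k_i\le k\le k_{i+1}$ we have $\sum_{j\ge k}e_j\ge2^{-i}\ge\lambda_k$. At $k=k_{i+1}$ we also have $ke_k\ge\lambda_k$.

Take the itinerary built for $\tilde e$ in the proof of Theorem 1. Choose increasing integers $m_i>i$ with $\lambda_k\le8^{-i}$ for $k\ge2^{m_i}$. After the last scheduled visit to level $m_i$, insert the excursion
$$m_i-1,\ \dots,\ i,\ i+1,\ \dots,\ m_i .$$
It adds at most $4\cdot2^{-i}$ to $\sum_j2^{-\ell_j}$, so Property 3 still applies. Excursions only lower the current level and delay later stages. Hence (6) still holds for $\tilde e$, and $d_k/e_k\to\infty$.

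Statement 1 now follows by summing Lemma 1. All $d_i$ are positive and $e_k$ decreases to zero, so $\min_{i\le k}d_i\ge e_k$ for large $k$. This gives statement 2. When excursion $i$ reaches level $i$, we have $k\ge2^{m_i}$ and $d_k\asymp4^{-i}$. This exceeds $8^{-i}\ge\lambda_k$ for large $i$, which gives statement 3. □

**Theorem 3 (Limit sets).** *Each run constructed in Theorems 1 and 2 has an ellipse of nonstationary points as its limit set. Moreover, $\operatorname{dom}F$ has a nonempty relatively open subset from which every DLAM run on $\mathcal N$ is bounded, has such a limit set, and satisfies $d_k\asymp k^{-2}$.*

*Proof.* The first statement follows from Properties 2 and 3.

For the second, take $\vartheta^0=(0,0,0,\frac12)$ and $p=(\sigma\exp c_f(\vartheta^0))_f$ with $\sigma$ small. By Property 1, one iteration from any feasible point close enough to $X(p)$ gives a locked point. Its size, $\|\xi\|$ and all $|\Gamma_f-1|$ are $O(\sigma)$. Restart the count there and apply Property 2.

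Suppose that (3) holds up to $K$. Since $|U_1-14|\le4\pi$, (5) gives $1\le\vartheta_1'\le27$. By (4), $1/r_{k+1}-1/r_k\asymp1$ for $k\le K$. Hence $r_k\asymp(k+1/\sigma)^{-1}$ for $k\le K+1$, and $\sum_{k\le K+1}r_k^2=O(\sigma)\le\delta$. By induction, (3) holds for all $K$. Then (4) gives $t_k\to\infty$ and $d_k\asymp k^{-2}$. □

These theorems locate two gaps in [14]. Summability yields $d_k=o(1/k)$ only under an extra condition such as monotonicity of $d_k$. Also, the subgradient bound there is assembled block by block, which is not valid for a constraint that couples $z_l$ and $a_l$.

## 5 Examples

Property 3 gives explicit rates. In each row below, the itinerary visits the levels in order, and level $\ell$ is visited $M_\ell$ times. The last two columns hold up to constant factors for large $k$.

| $M_\ell$ | Iteration count at level $\ell$ | $d_k$ |
|---|---|---|
| $1$ | $2^\ell$ | $k^{-2}$ |
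| $\lceil2^{(2/\gamma-1)\ell}\rceil$, $1<\gamma<2$ | $4^{\ell/\gamma}$ | $k^{-\gamma}$ |
| $\lceil2^\ell/(\ell+1)^2\rceil$ | $4^\ell/\ell^2$ | $1/(k\log^2k)$ |

Thus one semialgebraic problem exhibits every exponent in $(1,2]$, including the irrational ones.

## 6 Conclusion

Under the assumptions of [14], summability is the exact worst-case guarantee for the squared steps of DLAM, in the sense of Theorem 1. This remains true if one also assumes bounded iterates, square loss and a fixed semialgebraic objective.

Our example uses regularizers that fix and tie weights, and its starting points are not forward-pass initializations. The open set in Theorem 3 has rate $k^{-2}$, while the slower runs use specially chosen starting points. We make no claim for plain weight decay or random initialization. A better rate for DLAM must use an additional restriction, such as one of these.

## Appendix

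## A Lemmas for the Proofs of Properties

The first lemma is the descent inequality of [14].

**Lemma 1.** *Every run on $\mathcal N(Q)$ satisfies $F_k-F_{k+1}\ge\frac12\min(\rho,\nu,\mu)\,d_k$. Consequently $\sum_kd_k<\infty$ and $\min_{i\le k}d_i=o(1/k)$.*

*Proof.* Each block update minimizes a $\min(\rho,\nu,\mu)$-strongly convex function over a convex set. That function equals $F$ at the old point and is at least $F$ at the new point. Adding the seven resulting inequalities gives the first claim. The others follow from $F\ge0$ and $\frac k2\min_{i\le k}d_i\le\sum_{i\ge k/2}d_i$. □

**Lemma 2.** *There are $C_0,C_1,S_0>0$ such that the following holds at every locked point with $S\le S_0$ and $\|\xi\|\le1/2$. The next iterate is locked and satisfies (1). The variables $W_1,z_1,a,\omega$ change by $O(P^2)$, and all others change by $O(P)$. The iteration is continuous on a neighborhood of the point in $\operatorname{dom}F$ and maps it to locked points.*

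*Proof.* Set
$$C_0=1+\frac{\max_i\|A_i\|_{\rm op}}{\kappa},\qquad \gamma_0=\frac1{2(n+2)(1+\rho)},\qquad C_1=\frac{2C_0\sqrt n+1}{\gamma_0} .$$
Implied constants may depend on these. We choose $S_0$ last, so small that all strict inequalities below hold. A superscript $+$ denotes an updated value, and $\Delta$ denotes an increment.

By (L1), $\alpha_{i2}=v_i$ and $\alpha_{i3}=v_i+\chi$. By (L2), both $q$ and $\omega$ equal $p/\kappa+O(P^2)$. All entries of $a$ exceed $2\varepsilon$ by the choice of $B$. Hence $z_1$ and $z_1^+$ are positive, and the tolerance constraint reads $|a-z_1|\le\varepsilon$.

**1. Update $W_1$ and $b_1$.** We have
$$\phi_1=\rho\|z_1^\circ-\chi W_1\|^2+\rho\|\bar z_1-b_1\|^2 .$$
Its Hessian in $W_1$ is $2\rho\chi^2I=\nu I$. The quadratic model is therefore exact, and there is no backtracking. By (L1), $v_i^+$ minimizes $(t+1-w_i)^2+2(t-v_i)^2-2t$ over $t\in[-1,1]$. Thus
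$$\Delta v_i=(w_i-v_i)/3\in(0,2C_0P^2),\qquad b_1^+=\bar z_1.\tag{7}$$

**2. Update $z_1$.** This update clips $W_1^+x+b_1^+\mathbf 1^T$ to $[a-\varepsilon,a+\varepsilon]$.

On the units $(i,2)$ and $(i,3)$, the unclipped value is $z_1+[\Delta v_i,-\Delta v_i]$. It lies strictly inside the interval, because $a=z_1+[\varepsilon,-\varepsilon]$ and $0<\Delta v_i<2\varepsilon$. This gives the first identity in (L1).

On the unit $(i,1)$, feasibility in both samples gives $|\bar z_1-\bar a|\le u_i-w_i=O(P^2)$. The unclipped values are $\bar z_1\pm(v_i^++1+\varepsilon)$. They lie strictly beyond the endpoints $\bar a\pm(u_i+\varepsilon)$. Hence $z_1^+=a+[\varepsilon,-\varepsilon]$ on this unit, and $w_i^+=u_i$. Therefore
$$w_i^+-v_i^+=(u_i-w_i)+\tfrac23(w_i-v_i)\in(0,5C_0P^2),\qquad b_1^+-\bar z_1^+=O(P^2).\tag{8}$$

**3. Update $a$.** There is no backtracking, because $\rho\|W_2\|_{\rm op}^2\le\mu$. Put $R=H\alpha-Y$. Its entries are
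$$R_{\mathrm A_{ij}}=-(A_ip)_j/\kappa+O(P^2),\qquad R_{\mathrm B_j}=\chi(\omega_j-q_j),$$
$$R_{\mathrm C_j}=-\beta+O(P),\qquad R_{\mathrm D}=-\beta-2+O(S).$$
By (L1), $E^\circ=sR/(1+\rho)$. By (L3), the unclipped displacements in the two samples are
$$-(\rho/\mu)W_2^T(\bar E\pm E^\circ)=\mp\kappa H^TR+O(P^3).$$

On the unit $(i,1)$ we have $(H^TR)_{i1}=\sum_j\omega_jR_{\mathrm A_{ij}}$. The displacements are thus $\pm p^TA_ip/\kappa+O(P^3)$. The allowed displacements are $[0,2\varepsilon]$ in the first sample and $[-2\varepsilon,0]$ in the second. Since $A_i$ is positive definite, nothing is clipped, and
$$u_i^+-w_i^+=\Delta u_i=p^TA_ip/\kappa+O(P^3).\tag{9}$$
Subtracting the case $i=0$ proves the first formula in (1). In particular, $P^+=P(1+O(P))$. Now (8) and (9) give the first two conditions in (L2) and the last condition in (L3).

On the units $(i,2)$ and $(i,3)$, the output D contributes $-\beta-2+O(S)$ to $H^TR$. The outputs C contribute at most $\beta+O(P)$ in absolute value, and the others contribute $O(P)$. So these entries of $H^TR$ are below $-1$. Only a distance $\Delta v_i=O(P^2)$ is available in the descent direction, so both samples are strictly clipped. This gives $a^+=z_1^++[\varepsilon,-\varepsilon]$, the second identity in (L1).

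Altogether, $\Delta\alpha=O(P^2)$ and $\Delta\bar a=O(P^3)$.

**4. Update $W_2$.** Each nonzero row of an admissible increment $\Delta W_2$ has exactly two nonzero entries, $t$ and $-t$. The corresponding activations differ by at most $\chi+O(S)<\sqrt2\chi$ in each sample. Hence
$$\tfrac\rho2\|\Delta W_2\,a^+\|^2\le\rho\chi^2\|\Delta W_2\|^2=\tfrac\nu2\|\Delta W_2\|^2,$$
and there is no backtracking.

The current residual $E+W_2\Delta a$ has mean $O(P^3)$. The gradient of $\phi_2$ in $W_2$ is therefore
$$2\rho s\Big(\frac{R}{1+\rho}+H\Delta\alpha\Big)(\alpha^+)^T+O(P^3).$$
The derivatives $J$ of $H$ with respect to its parameters are mutually orthogonal. Their squared norms are $2(n+2)$ for each $\omega_j$ and $2$ for each $\xi_j$. The projected step thus changes a parameter by
$$-\frac{(J\alpha^+)^T\big(R/(1+\rho)+H\Delta\alpha\big)}{\chi^2\|J\|^2}+O(P^3),$$
provided that it stays in $[-1,1]$. The two estimates below confirm this.

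For $\xi_j$, the only nonzero entry of $J\alpha^+$ is $q_j^+$, at the output $\mathrm C_j$. Hence
$$\Delta\xi_j=\frac{\beta q_j}{2\chi^2(1+\rho)}+O(P^2)=p_j+O(P^2),$$
which completes (1).

For $\omega_j$, the entry of $J\alpha^+$ at $\mathrm B_j$ is $\chi$, and $(H\Delta\alpha)_{\mathrm B_j}=-\chi\Delta q_j$. The entries at the outputs $\mathrm A_{ij}$ are $O(P^2)$, and they multiply residuals of order $P$. Hence
$$\Delta\omega=-\gamma_0(\omega-q)+\frac{\Delta q}{2(n+2)}+O(P^3).$$
By (7), $\|\Delta q\|\le2C_0\sqrt n\,P^2$. Therefore
$$\|\omega^+-q^+\|\le\big((1-\gamma_0)C_1+2C_0\sqrt n\big)P^2+O(P^3)=(C_1-1)P^2+O(P^3).$$
This completes (L2).

**5. Update $b_2$ and $z_2$.** Exact minimization gives
$$b_2^+=\bar z_2-W_2^+\bar a^+,\qquad(1+\rho)z_2^+=\rho(W_2^+a^++b_2^+\mathbf 1^T)+y.$$
This completes (L1). It also gives $\bar z_2^+=\rho\bar z_2/(1+\rho)$ and $\bar E^+=\bar z_2/(1+\rho)$, which complete (L3). The bounds on the increments follow from the displayed formulas and (L3).

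Finally, consider nearby feasible points. The three backtracking tests still pass at once, so the iteration is a composition of continuous maps. The clipping decisions that gave (L1) were strict, so they persist. Conditions (L2) and (L3) are strict inequalities and persist by continuity. □

## B Proof of Property 1

*Proof.* (a) Set $v_0=0$ and $v_j=p_j/\kappa$. Then set
$$w=v+\tfrac12C_0P^2\mathbf 1,\qquad u=v+C_0P^2\mathbf 1,\qquad \omega=p/\kappa,\qquad \xi=0,$$
$$\bar a=\bar z_1=b_1=B\mathbf 1,\qquad \bar z_2=0,\qquad b_2=-W_2\bar a .$$
Define the remaining entries by (L1). For small $p\ne0$, this point is feasible and locked, with state $p$ and size $O(P)$.

(b) While Lemma 2 applies, the size grows by $O(P_k^2)$ per iteration, so it stays $O(\delta_0)$. Choose $\delta_0$ so that this bound is below $S_0$. By induction, Lemma 2 applies at every $k\le K$. The lower bound in (2) follows from $\|\Delta W_2\|^2\ge2s^2\|\Delta\xi\|^2$.

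(c) The increments of $W_1,z_1,a,\omega$ are summable, so these variables converge. Since $P_k\to0$, we have $q^k\to0$. The product $W_2\alpha$ depends on $\xi$ only through the terms $\xi_jq_j$, so it converges too. By (L1) and (L3), $z_2$ and $b_1$ converge, and $b_2+W_2\bar a\to0$. Since $W_2$ is an injective affine function of $\xi$ for fixed $\omega$, this gives $T$.

Near a limit point, $F$ is a polynomial plus the indicator of a convex polyhedron. Stationarity would make every feasible directional derivative nonnegative. Add $[t,-t]$ to row $(1,3)$ of both $z_1$ and $a$. This preserves feasibility. At $t=0$ the derivative of $\phi_1$ vanishes by (L1). The unit $(1,3)$ feeds only the output D, so the derivative of $\phi_2$ is $2\rho s^2R_{\mathrm D}/(1+\rho)<0$. Hence the point is not stationary. □

## C Proof of Property 2

*Proof.* Implied constants in this proof are independent of $\delta$. Identify $\xi$ with $\xi_1+\mathrm i\xi_2$. We show by induction on $k\le K$ that $|\Gamma_f^k-1|\le1/10$ and $|\xi^k|\le1/2$. Both bounds hold at $k=0$.

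Suppose that they hold up to $k$. Then $P_i\asymp r_i$ for $i\le k$. For small $\delta$, (3) shows that Property 1(b) applies up to $k$. Put $c=c_f(G(p^k))=O(r_k)$. By (1) and the linearity of $c_f$,
$$\Gamma_f^{k+1}=\big(\Gamma_f^k(1+c)+O(r_k^2)\big)\exp(-c)=\Gamma_f^k+O(r_k^2).\tag{10}$$
Summing gives $\Gamma_f^{k+1}=1+O(\delta)$.

Next, put
$$\zeta^k=\psi_{f_*}^k/\psi_0^k=(\Gamma_{f_*}^k/\Gamma_0^k)\exp(2\pi\mathrm it_k).$$
Since $V_3=1$, we have $G_3(p)=\psi_0$. Dividing the recursions for $\psi_{f_*}$ and $\psi_0$ gives $\zeta^{k+1}=\zeta^k+2\pi\mathrm i\,\psi_{f_*}^k+O(r_k^2)$. By (1),
$$\xi^{k+1}-\frac{\zeta^{k+1}}{2\pi\mathrm i}=\xi^k-\frac{\zeta^k}{2\pi\mathrm i}+O(r_k^2).\tag{11}$$
Summing gives $|\xi^{k+1}|\le1/\pi+O(\delta)<1/2$. This closes the induction.

Since $|\psi_{f_*}^k|\asymp r_k$, (1) and (2) give $d_k\asymp r_k^2$. Moreover,
$$\vartheta^{k+1}-\vartheta^k=r_k\operatorname{Re}\sum_f\hat V_f\Gamma_f^k\exp(2\pi\mathrm if\cdot\vartheta^k)=r_k\big(V(\vartheta^k)+O(\delta)\big).$$
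The third coordinate gives the rest of (4). The fourth coordinate is constant because $G_4=0$.

On $[t_k,t_{k+1}]$ the path has slope $V(\vartheta^k)+O(\delta)$ and stays within $O(\sqrt\delta)$ of $\vartheta^k$. Since $U_1,U_2$ are Lipschitz, the error in (5) is at most $1/200+O(\sqrt\delta)\le1/100$.

Finally, suppose that (3) holds for all $K$ and that $t_k\to\infty$. By (10), each $\Gamma_f^k$ has a nonzero limit. Since $t_{k+1}-t_k\to0$, the limit set of $\zeta^k$ is a full circle of positive radius. By (11), the same holds for $\xi^k$. Property 1(c) completes the proof. □

## D Proof of Property 3

*Proof.* For $\gamma\in[0,1]$, take $\vartheta^0=(\gamma,0,0,0)$ and start at $X(p)$ with $p=(\sigma\exp c_f(\vartheta^0))_f$. Choose $c_1\le2^{-20}\delta$ so small that these points exist and have size at most $\delta$ whenever $\sigma\le c_1$. Stage $j$ consists of the iterations with $t_k\in[j,j+1)$.

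We construct nested compact intervals $[0,1]=I_0\supset I_1\supset\cdots$ with two properties.

- **(i)** For $\gamma\in I_j$, the clock $t_k$ reaches $j$, and (3) holds at every iteration before it does. Also $|\vartheta_1(t)-\ell_i|\le6$ on $[i,i+1]$ for each $i<j$.
- **(ii)** The map $\gamma\mapsto\vartheta_1(j)$ takes $I_j$ onto $[\ell_j,\ell_j+1]$, and $\vartheta_2(j)\in[-\frac14,\frac54]$ on $I_j$.

Both hold for $j=0$. Assume that they hold for $j$.

**The run completes stage $j$.** Fix $\gamma\in I_j$. Suppose that (3) holds up to $K-1$ and that $t_K\in[j,j+1)$. Since $\vartheta_4=0$, (5) and (ii) give $|\vartheta_1(t)-\ell_j|\le1+4+\frac1{100}$ on $[j,t_K]$. Every $k\le K$ in a stage $i\le j$ therefore satisfies
$$2^{-6}\sigma2^{-\ell_i}\le r_k\le2^6\sigma2^{-\ell_i}.\tag{12}$$
By (4), stage $i$ contains at most $1+2^{7+\ell_i}/\sigma\le2^{8+\ell_i}/\sigma$ of these indices. Hence
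$$\sum_{k\le K}r_k^2\le2^{20}\sigma\sum_i2^{-\ell_i}\le\delta .$$
So (3) holds up to $K$. By induction it holds throughout stage $j$, and the same count shows that the stage is finite. This proves (i) for $j+1$ on all of $I_j$.

By Property 1, the vertices of the path depend continuously on $\gamma$. Its slopes are uniformly bounded by (5). Thus $\vartheta(t)$ is continuous in $\gamma\in I_j$ for each $t\le j+1$.

**The first half of the stage.** On $[j,j+\frac12]$ we have $U_1=0$, so $\vartheta_1$ moves by at most $1/200$. Integrating (5) gives
$$\big|\vartheta_2(j+\tfrac12)-\vartheta_2(j)-4\sin2\pi\vartheta_1(j)\big|\le\frac{8\pi+1}{200}<\frac14 .$$
By (ii), the sine takes both values $\pm1$ on $I_j$. So the range of $\vartheta_2(j+\frac12)$ contains $[-\frac52,\frac72]$. By continuity, some compact subinterval $I_j'$ is mapped exactly onto $[0,1]$. On it, $\vartheta_1(j+\frac12)\in[\ell_j-\frac14,\ell_j+\frac54]$.

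**The second half of the stage.** Now $U_2=0$, and the two coordinates exchange roles. The same calculation shows that the range of $\vartheta_1(j+1)$ on $I_j'$ contains $[\ell_j-\frac52,\ell_j+\frac72]$. This includes $[\ell_{j+1},\ell_{j+1}+1]$. Choose a compact interval $I_{j+1}\subset I_j'$ that is mapped exactly onto the latter. On it, $\vartheta_2(j+1)\in[-\frac14,\frac54]$. This proves (ii) for $j+1$.

Take $\gamma\in\bigcap_jI_j$. Its run satisfies (3) for all $K$, and $t_k\to\infty$. By (4) and (12), $d_k\asymp\sigma^24^{-\ell_j}$ in stage $j$.

We have already bounded the number of iterations in stage $j$ by $2^{8+\ell_j}/\sigma$. Each clock step that meets $[j,j+1)$ starts in stage $j-1$ or $j$, so its length is at most $2^{8-\ell_j}\sigma$. Stage $j$ therefore has at least
$$2^{\ell_j-8}/\sigma-1\ge2^{\ell_j-9}/\sigma\ge2^{\ell_j}$$
iterations. □
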